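# Minimax Rates in the Poisson Functional Partially Additive Hybrid Model with Sparsely Observed Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Poisson regression with log link on a functional predictor and on a sparse additive function of a diverging number of scalar covariates. Each of the $n$ curves is measured with Gaussian noise at $N\ge2$ uniformly random times. The curves are bounded in $L^2$, and their covariance, before and after conditioning on the scalar covariates, decays polynomially in a known sine basis. Their law is not specified parametrically. When $N\to\infty$ and $N=n^{o(1)}$, we show that the minimax rate for the linear predictor is $n^{-\{1+o(1)\}/(2+d+1/\kappa_n)}$. Here $d$ is an explicit smoothness index and $\kappa_n=N\log N/\log\log n$. For bounded $N$ the rate is $\exp\{-\Theta(\log n/\log\log n)\}$. Hence polynomial rates of estimation, and selection of polynomially small components, are possible if and only if $N$ is at least of order $\log\log n/\log\log\log n$.

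*Key words and phrases:* functional data; Hermite–Padé approximation; measurement error; minimax lower bound; variable selection.

## 1. Introduction

Many studies record a curve and a long list of scalar covariates for each subject, together with a discrete outcome. For fully observed curves, Hall and Horowitz (2007) obtained optimal rates in the functional linear model, and Dou et al. (2012) extended them to exponential families. Wu et al. (2026) treated generalized models with many functional predictors. Du et al. (2019) added nonparametric effects of scalar covariates, which gives the generalized functional partially additive hybrid model (GFPAHM). Liu et al. (in press) let the number of these covariates diverge and studied group SCAD selection, after presmoothing curves measured on a dense grid.

For sparsely observed curves, the linear model is now well understood. Yao et al. (2005) pooled measurements across subjects, and Zhou et al. (2023) derived rates for discretely observed predictors. Yan and Yao (2026) found the minimax rates from sparse to dense designs, and these are polynomial in $n$ even with a bounded number of points per curve. For nonlinear links, James (2002) and Petrovich et al. (2022) handle sparse designs through Gaussian models for the curves.

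Our question comes from the simulations of Liu et al. (in press). They fit a Poisson GFPAHM to curves from which 85%–95% of the measurements have been deleted, and report good results. The simulated curves are Gaussian, whereas their conditions restrict only moments and eigenvalues. How far can a theory under such conditions be pushed toward sparse designs, by any method?

Let $N$ be the number of measurements per curve, and put
$$
\kappa_n=\frac{N\log N}{\log\log n},\qquad \rho_n(d)=n^{-1/(2+d+1/\kappa_n)} .
$$
We work under Conditions C1–C5 below, with a bounded number of active components among at most $\exp(n^{o(1)})$ covariates. When $N\to\infty$ and $N=n^{o(1)}$, we prove that the minimax rate for the linear predictor is $\rho_n(\bar d)^{1+o(1)}$, with $\bar d$ given in (2.3). Thus sparse sampling acts like one more covariate, of smoothness $\kappa_n$. Unlike in the linear model, no bounded $N$ gives a polynomial rate. Yet $N$ of order $\log\log n/\log\log\log n$ already does. To our knowledge, both the exponent and the threshold are new.

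Several of our tools are classical. Pairing polynomial approximation with moment matching follows Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). The degree $\log n/\log\log n$ is familiar from Poisson mixtures (Hengartner (1997); Ali (2026)). Estimating a loss without bias is the corrected-score idea of Nakamura (1990), and Yan and Yao (2026) do this for squared error with products of distinct measurements. The derivative of our loss is Hermite's approximating form for $1,e^y,\dots,e^{Ly}$, which Mahler (1953) applied to logarithms in number theory. We show that this form yields a strongly convex loss, and we construct curves for which no procedure has a better exponent.

Section 2 defines the model and the estimator, and Section 3 states the bounds. Section 4 constructs the example behind the lower bounds. Section 5 discusses limitations. All proofs are in the Appendix.

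## 2. Model and estimation

### 2.1 Model with sparse noisy measurements

Let $(X_i,\mathbf Z_i,Y_i)$, $i\le n$, be independent copies of $(X,\mathbf Z,Y)$, where $X\in L^2[0,1]$, $\mathbf Z\in[0,1]^{p_n}$, and
$$
Y\mid X,\mathbf Z\sim\mathrm{Poisson}(e^{\eta_0}),\qquad \eta_0=h_0(\mathbf Z)+\langle\alpha_0,X\rangle,\qquad h_0(\mathbf z)=\sum_{j=1}^{p_n}h_{0j}(z_j). \tag{2.1}
$$
For each subject we observe $Y$, $\mathbf Z$ and $N=N_n\ge2$ pairs $(T_l,W_l)$ with
$$
W_l=X(T_l)+\varepsilon_l . \tag{2.2}
$$
The $T_l$ are uniform on $[0,1]$, and the $\varepsilon_l$ are centered normal with variance $\sigma^2>0$. They are independent of each other and of $(X,\mathbf Z,Y)$.

Fix $a>1$, $b>a/2+1$, $r>0$, an integer $s\ge1$, and a constant $M$ that is large enough in terms of $a$. Let $\phi_k(t)=\sqrt2\sin\{(k-1/2)\pi t\}$, the basis in the simulations of Liu et al. (in press). Put $\nu_k=k^{-a}$, define the operator $\Gamma$ by $\Gamma\phi_k=\nu_k\phi_k$, and let $\|u\|_\Gamma^2=\langle u,\Gamma u\rangle$. The norm $\|\cdot\|$ is the Lebesgue $L^2$ norm, and $\mathcal H$ is the ball of radius $M$ in the Hölder space of order $r$ on $[0,1]$. Set
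$$
\beta=\frac{a+2b-1}{2},\quad \tau=\frac{2b-1}{2\beta},\quad d_h=\frac1r,\quad d_\alpha=\frac{a+1}{\beta},\quad \bar d=\max(d_h,d_\alpha). \tag{2.3}
$$
We write $\ell_n=\log\log n$ and $(y)_k=y(y-1)\cdots(y-k+1)$. Positive constants $c,C$ do not depend on $n$ or on the underlying law and may change from line to line. Throughout, $n$ is large.

### 2.2 Estimation and variable selection via a corrected polynomial loss

For a candidate $f=(h,\alpha)$, let $\eta_f=h(\mathbf Z)+\langle\alpha,X\rangle$. Given a polynomial $\Phi(x,\lambda)=\sum_{i\le q}\sum_{k\le L}c_{ik}x^i\lambda^k$ with $q\le N$, define the observable loss
$$
\Psi_f=\sum_{i\le q}\sum_{k\le L}c_{ik}\,(Y)_k\prod_{l=1}^{i}\{h(\mathbf Z)+\alpha(T_l)W_l\}.
$$
Then $E(\Psi_f\mid X,\mathbf Z)=\Phi(\eta_f,e^{\eta_0})$. We therefore want $\Phi(\cdot,\lambda)$ to be strongly convex, with its minimum very near $\log\lambda$.

Let $q$ be even, and let $G_0,\dots,G_L$ be independent Gamma variables with shape $q$ and unit scale. Define
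$$
\Phi(x,\lambda)=\frac1q\sum_{k=0}^L\binom Lk^{q}E(x+V_k)^q\,\lambda^k,\qquad V_k=\sum_{j\ne k}\frac{G_j}{j-k}. \tag{2.4}
$$
Let $B=sM+M^2(\sum_kk^{-2b})^{1/2}$, which will bound all linear predictors. Put $b_\Phi=\sup_{|y|\le B}|\partial_x\Phi(y,e^y)|$.

**Lemma 1.** *For even $q$ with $2\le q\le L$, the polynomial (2.4) satisfies $\partial_x^2\Phi\ge1$ on $\mathbb R\times(0,\infty)$, $\sum|c_{ik}|\le e^{CqL}$, and $b_\Phi\le e^{CqL}q^{-qL}$.*

If $N\to\infty$, we use (2.4), with $q$ the largest even integer not exceeding $\min(N,\ell_n)$ and
$$
L=\left\lfloor\frac{\log\{n/\log(np_n)\}}{(2+\bar d)\,q\log q+\ell_n}\right\rfloor,\qquad \delta=q^{-qL}. \tag{2.5}
$$
If $N$ is bounded, we use $q=2$ and the Taylor series of the logarithm:
$$
\Phi=\frac{x^2}2-x\Big\{B-\sum_{k=1}^L\frac{(1-e^{-B}\lambda)^k}{k}\Big\},\quad L=\Big\lfloor\frac{\log n}{3\ell_n}\Big\rfloor,\quad \delta=n^{-1/(4+2\bar d)}. \tag{2.6}
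$$
For (2.6) the first two conclusions of Lemma 1 are immediate, and $b_\Phi\le\sum_{k>L}(1-e^{-2B})^k\le Ce^{-cL}$.

Fix a minimal $\delta$-net inside $\mathcal H$ for the supremum norm. Let $\mathcal H_n$ consist of the sums of at most $s$ members of this net, applied to distinct coordinates. With $m=\lceil\delta^{-1/\beta}\rceil$, let
$$
\mathcal A_n=\Big\{\sum_{k\le m}\gamma_k\phi_k:\ |\gamma_k|\le Mk^{-b},\ n\gamma_k\in\mathbb Z\Big\}.
$$
The estimator $(\hat h,\hat\alpha)$ minimizes the sample mean of $\Psi_f$ over $\mathcal H_n\times\mathcal A_n$. We estimate $\mathcal S=\{j:h_{0j}\neq0\}$ by $\hat{\mathcal S}=\{j:\|\hat h_j-\int\hat h_j\|>\bar\rho_n\}$, with $\bar\rho_n$ as in Theorem 1.

## 3. Asymptotic properties

Let $\mathcal P_n$ be the set of laws of the form (2.1)–(2.2) that satisfy the following conditions.

**C1:** $EX=0$, $\|X\|\le M$ almost surely, and $\int_0^1Ee^{|X(t)|}\,dt\le M$.

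**C2:** For all $u\in L^2[0,1]$,
$$M^{-1}\|u\|_\Gamma^2\le E\,\mathrm{Var}(\langle X,u\rangle\mid\mathbf Z)\le E\langle X,u\rangle^2\le M\|u\|_\Gamma^2 .$$

**C3:** $|\langle\alpha_0,\phi_k\rangle|\le Mk^{-b}$ for all $k$.

**C4:** $\mathbf Z$ has a density between $M^{-1}$ and $M$ on $[0,1]^{p_n}$.

**C5:** $|\mathcal S|\le s$, and for every $j$, $h_{0j}\in\mathcal H$ and $Eh_{0j}(Z_j)=0$.

Condition C2 ties the unknown covariance to a known basis, as in Cardot and Johannes (2010). Its conditional form separates $h_0$ from $\alpha_0$. Under C2 and C4, the loss $\|\hat h-h_0\|+\|\hat\alpha-\alpha_0\|_\Gamma$ is equivalent to the root mean squared error of the linear predictor.

**Theorem 1.** *Assume $\log\log(np_n)=o(\log n)$ and fix $\zeta\in(0,1)$. Put $\bar\rho_n=\rho_n(\bar d)^{1-\zeta}$ if $N\to\infty$, and $\bar\rho_n=\exp(-c\log n/\ell_n)$ with $c$ small enough if $N$ is bounded. With probability tending to one, uniformly over $\mathcal P_n$,*
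$$
\|\hat h-h_0\|+\|\hat\alpha-\alpha_0\|_\Gamma\le\bar\rho_n,\qquad \|\hat\alpha-\alpha_0\|\le\bar\rho_n^{\,\tau}.
$$
*On this event $\hat{\mathcal S}=\mathcal S$, provided that $\|h_{0j}\|>2M\bar\rho_n$ for all $j\in\mathcal S$.*

The main result is the converse. Infima are over all estimators.

**Theorem 2.** *Let $p_n\ge1$ and fix $\zeta\in(0,1)$. Put $\underline\rho_n(d)=\rho_n(d)^{1+\zeta}$ if $N\to\infty$, and $\underline\rho_n(d)=\exp(-C\log n/\ell_n)$ with $C$ large enough if $N$ is bounded.*

*(a) We have $\inf_{\tilde h}\sup_{\mathcal P_n}P\{\|\tilde h-h_0\|\ge\underline\rho_n(d_h)\}\to1$.*

*(b) If $\log N=o(\log n)$, then $\inf_{\tilde\alpha}\sup_{\mathcal P_n}P\{\|\tilde\alpha-\alpha_0\|_\Gamma\ge\underline\rho_n(d_\alpha)\}\to1$. The same holds for the event $\|\tilde\alpha-\alpha_0\|\ge\underline\rho_n(d_\alpha)^\tau$.*

*(c) There are two laws in $\mathcal P_n$ with the same slope, one with $h_0=0$ and one with $\mathcal S=\{1\}$ and $\|h_{01}\|\ge\underline\rho_n(0)$, such that the total variation distance between the two laws of the observed sample tends to zero.*

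**Corollary 1.** *Assume $\log\log(np_n)=o(\log n)$. The following statements hold in the minimax sense over $\mathcal P_n$.*

*(a) If $N\to\infty$ and $\log N=o(\log n)$, the rate for the linear predictor is $\rho_n(\bar d)^{1+o(1)}$. If also $d_\alpha\ge d_h$, the $L^2$ rate for $\alpha_0$ is $\rho_n(d_\alpha)^{\tau+o(1)}$.*

*(b) An $L^2$ rate $n^{-c}$ for some $c>0$ is attainable for $h_0$, or for $\alpha_0$, if and only if*
$$
\liminf_{n\to\infty}\ N\,\frac{\log\log\log n}{\log\log n}>0 .
$$
*The same condition is necessary and sufficient for consistent selection of components of norm at least $n^{-c}$, for some $c>0$.*

*(c) Let $d_h\ge d_\alpha$. For every $N\to\infty$, the rate for $h_0$ is $n^{-\{1+o(1)\}/(2+1/r+1/\kappa_n)}$. The rate $n^{-r/(2r+1)+o(1)}$ is attainable if and only if $\kappa_n\to\infty$.*

**Remark 1.** When $\kappa_n\to\infty$, we have $\rho_n(d_\alpha)^2=n^{-(a+2b-1)/(2a+2b)+o(1)}$. This is the sparse-design exponent that Yan and Yao (2026) found for the linear model. In the same limit, $\rho_n(d_h)$ has the exponent of Stone (1986), and it is smaller by a power of $n$ than the rate stated for dense grids in Theorem 1 of Liu et al. (in press).

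**Remark 2.** In the examples proving Theorem 2, $\mathbf Z$ is uniform, $X$ has covariance exactly $\Gamma$, and $E\langle X,u\rangle^4\le C\|u\|_\Gamma^4$. They therefore satisfy the moment and eigenvalue conditions of Liu et al. (in press). Within each family of examples, the observed covariates have the same law under every hypothesis, so knowing that law does not help.

## 4. A least favorable example

The idea is to offset a shift $\Delta$ of the linear predictor by changing the law of a rare feature of the curve. The measurements see only the first $N$ moments of that feature, and we match them jointly with the first $L$ factorial moments of the count.

In this section $q=N+1$, $L\to\infty$ is any integer sequence with $q=o(\log L)$, and $D=q(L+1)-1$. Let $\Theta=\{0,1/D,\dots,1\}$. Let $\mu_0$ be the mixture of the uniform law on $\Theta$, with weight $e^{-D}$, and the point mass at zero.

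**Lemma 2.** *There are signed measures $\mu^{(0)},\dots,\mu^{(L)}$ on $\Theta$ with sum $\mu_0$ such that, for $0\le i\le N$ and integers $k\ge0$,*

*(i) $\int\theta^ie^{k\theta}d\mu^{(j)}=0$ if $k\le L$ and $k\ne j$;*

*(ii) $|\mu^{(j)}(\{\theta\})|\le(Cq)^{D+1}$ for all $\theta\in\Theta$;*

*(iii) $|\int\theta^ie^{k\theta}d\mu^{(j)}|\le e^{Cqk}$ if $k>L$.*

For $\Delta\in\mathbb C$, put $\mu_\Delta=\sum_je^{-j\Delta}\mu^{(j)}$. By (i),
$$
\int\theta^ie^{k(\theta+\Delta)}d\mu_\Delta=\int\theta^ie^{k\theta}d\mu_0\qquad(0\le i\le N,\ 0\le k\le L). \tag{4.1}
$$
If $|\Delta|\le1/L$, then (ii) bounds each atom of $\mu_\Delta-\mu_0$ by $2L(L+1)|\Delta|(Cq)^{D+1}$. Each atom of $\mu_0$ is at least $e^{-D}/(D+1)$. Hence, for a large constant $C_1$ and real $\Delta$ with
$$
|\Delta|\le\Delta_*:=(C_1q)^{-(D+1)},
$$
$\mu_\Delta$ is a probability measure and $\mu_\Delta\le2\mu_0$.

We next turn $\theta$ into a curve. Fix a $C^\infty$ probability density $\psi$ with compact support in $(0,1)$. Let $g=8D+1$ and $t_i=1/2+4(i-1)/g$, and define
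$$
\psi_i(t)=c_i\big[\psi\{g(t-t_i)\}+\psi\{g(t-t_i)-2\}\big],\qquad i=1,\dots,D,
$$
where $c_i$ is chosen so that $\langle\psi_i,\phi_1\rangle=1/D$. These functions have disjoint supports in $(1/2,1)$. Since $\phi_1\ge1$ there, $c_i\le5$. Let $\mathcal K=\{k:g\text{ divides }2k-1\}$. For $k\in\mathcal K$ we have $\phi_k(t+2/g)=-\phi_k(t)$, so $\langle\psi_i,\phi_k\rangle=0$.

Given $\theta$, draw a uniformly random subset $S$ of $\{1,\dots,D\}$ of size $D\theta$, and put $H=\sum_{i\in S}\psi_i$. Then $\langle H,\phi_1\rangle=\theta$. For a fixed set $I$ with $|I|\le N$ and for $\omega\subset I$,
$$
P(S\cap I=\omega\mid\theta)=\mathrm{hyp}_\omega(\theta):=\frac{(D\theta)_{|\omega|}\,(D-D\theta)_{|I|-|\omega|}}{(D)_{|I|}}, \tag{4.2}
$$
which is a polynomial of degree at most $N$. By (4.1) with $k=0$, and since $N\ge2$, the mean $\bar H$ and the covariance of $H$ are the same under every $\mu_\Delta$.

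Let $K$ be the covariance operator of $\Gamma^{-1/2}H$. Take independent uniform signs $U_k$ and an independent uniform $\mathbf Z$, and set
$$
X^\circ=\sum_kU_k\,\Gamma^{1/2}(\mathrm{Id}-K)^{1/2}\phi_k .
$$
Consider parameters $f=(h,\alpha)$ with $h(\mathbf z)=h_1(z_1)$ and $\alpha=\phi_1+\sum_{k\in\mathcal B}\gamma_k\phi_k$, for a fixed finite set $\mathcal B\subset\mathcal K$. Put
$$
\Delta=h_1(Z_1)+\sum_{k\in\mathcal B}\gamma_k\nu_k^{1/2}U_k,\qquad \tilde\Delta=\Delta\,1\{|\Delta|\le\Delta_*\}.
$$
Given $\mathbf Z$ and the signs, draw $\theta$ from $\mu_{\tilde\Delta}$, then draw $H$, and let
$$X=X^\circ+H-\bar H .$$
Since $K\phi_k=0$ for $k\in\mathcal K$, the linear predictor equals $\eta^\circ+\theta+\Delta$. Here $\eta^\circ=\langle X^\circ-\bar H,\phi_1\rangle$ does not involve the signs indexed by $\mathcal B$.

Let $P_f$ be the resulting law of one observation. Let $Q_f$ be the law obtained when $Y$ has mean $\exp(\eta^\circ+\theta+\tilde\Delta)$ instead, and write $Q_\circ$ for the case $f=(0,\phi_1)$.

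For large $N$ we also use a *plain version* of the example. It has $\theta=0$, $H=0$, $K=0$, $g=1$, $\mathcal K=\{2,3,\dots\}$ and $\Delta_*=1/2$, and it places no restriction on $N$.

**Lemma 3.** *In both versions $X^\circ$ is well defined, C1, C2 and C4 hold, $\mathrm{Cov}(X\mid\mathbf Z)=\Gamma$, and $E\langle X,u\rangle^4\le C\|u\|_\Gamma^4$.*

**Lemma 4.** *Let $O$ consist of $\mathbf Z$, the times $T_l$, the signs $U_k$ with $k\notin\mathcal B$, and the values $\sum_{k\in\mathcal B}\nu_k^{1/2}U_k\phi_k(T_l)+\varepsilon_l$, $l\le N$. Then the Kullback–Leibler divergence satisfies*
$$
\mathrm{KL}(Q_f,Q_\circ)\le\Lambda\big[E\{E(\tilde\Delta\mid O)^2\}+E\Delta^4\big],
$$
*where $\Lambda=e^{CqL}/L!$. In the plain version this holds with $\Lambda=C$.*

## 5. Discussion and concluding remarks

The exponent reflects a single trade-off. Using factorial moments of the count up to order $L$ leaves a bias of roughly $N^{-NL}$ and inflates the variance by roughly $L!$. The example shows that neither cost can be avoided.

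The results have several limits. They identify exponents rather than exact orders, and the $o(1)$ terms decay too slowly to guide a study of realistic size. Separate sharp rates are obtained only for the harder of $h_0$ and $\alpha_0$. The estimator uses the Poisson law, the basis and the constants of the class, and we make no claim about its computational cost. Finally, the least favorable curves are not Gaussian, and they oscillate on a rare event. Theorem 2 therefore does not contradict the simulations of Liu et al. (in press). It shows that moment and eigenvalue conditions alone cannot give polynomial rates below the threshold.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Since $q$ is even, every term of $\partial_x^2\Phi$ is nonnegative. The term with $k=0$ is
$$(q-1)E(x+V_0)^{q-2}\ge(\mathrm{Var}\,V_0)^{(q-2)/2}\ge1 .$$
Since $EG_j^q\le(2q)^q$, Minkowski's inequality gives $E(1+|V_k|)^q\le(1+2qL)^q$. Hence $\sum|c_{ik}|\le2^{qL}(1+2qL)^q\le e^{CqL}$.

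Let $\Pi(z)=\prod_{j=0}^L(z-j)$. For $|w|<1$ we have $Ee^{wV_k}=\prod_{j\ne k}\{1-w/(j-k)\}^{-q}$, so
$$
(L!)^q\,\Pi(k+w)^{-q}=\binom Lk^qw^{-q}Ee^{wV_k}.
$$
Multiplying by $e^{y(k+w)}$ and taking residues gives
$$
\partial_x\Phi(y,e^y)=(q-1)!\,(L!)^q\sum_{k=0}^L\operatorname*{Res}_{z=k}\frac{e^{yz}}{\Pi(z)^q}.
$$
The sum is the divided difference of $z\mapsto e^{yz}$ at the nodes $0,\dots,L$, each repeated $q$ times. Its order is $D=qL+q-1$, so for $|y|\le B$ its absolute value is at most $B^De^{BL}/D!$. Finally, $D!\ge(q-1)!\,(qL/e)^{qL}$ and $L!\le L^L$. Thus $b_\Phi\le B^De^{BL}(e/q)^{qL}$. ∎

### A.2 Proof of Theorem 1

Let $A$ denote factors of the form $e^{CqL}$. As $L\ge\ell_n$, these absorb $(\log n)^{Cq}$. With $v_n=(\log n)^L$, both (2.5) and (2.6) give
$$
v_n\,\delta^{-2-\bar d}\log(np_n)\le n. \tag{A.1}
$$

*Population loss.* Put $\mathrm{dist}(f,f')=\|h-h'\|+\|\alpha-\alpha'\|_\Gamma$. Conditioning on $\mathbf Z$ and using C2 gives $\|\alpha-\alpha'\|_\Gamma^2\le M\,E(\eta_f-\eta_{f'})^2$. With the triangle inequality, C2 and C4, this yields
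$$E(\eta_f-\eta_{f'})^2\asymp\mathrm{dist}(f,f')^2 .$$
Let $R(f)=E\Psi_f$ and $f_0=(h_0,\alpha_0)$. All linear predictors lie in $[-B,B]$, and $1\le\partial_x^2\Phi\le A$ for $|x|\le B$ and $0<\lambda\le e^B$. Writing $e_f=\mathrm{dist}(f,f_0)$, Taylor's formula gives
$$
c\,e_f^2-Cb_\Phi e_f\le R(f)-R(f_0)\le Ae_f^2+Cb_\Phi e_f. \tag{A.2}
$$
The sieve contains a point $f^*=(h^*,\alpha^*)$ with $e_{f^*}\le C(\delta+m^{-\beta}+n^{-1})\le C\delta$. The $\delta$-entropy of $\mathcal H$ is at most $C\delta^{-1/r}$ (van der Vaart and Wellner (1996), Theorem 2.7.1). Hence $\log|\mathcal H_n|\le C(\delta^{-1/r}+\log p_n)$. Also $\log|\mathcal A_n|\le Cm\log n$.

*Truncation.* Let $\mathcal E=\{Y\le\log n,\ \max_{l\le q}|W_l|\le\log^2n\}$. By the Poisson tail bound and C1,
$$
P(\mathcal E^c)\le(e^{B+1}/\log n)^{\log n}+Cq\,e^{-\log^2n},
$$
which is smaller than every power of $1/n$. Moreover $E(Y^{2L}\mid X,\mathbf Z)\le C(2L)!\le n^C$, $E(W_l^2\mid X)\le C$ and $A\le n^C$. By conditional independence, $E\Psi_f^2\le n^C$. Therefore $|E\Psi_f1_{\mathcal E^c}|\le1/n\le\delta^2$ on the sieve. With probability tending to one, $\mathcal E$ holds for all $n$ subjects.

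*Deviations.* Let $\bar Y=\sum_{k\le L}(Y)_k$. Then $E(\bar Y\mid X,\mathbf Z)\le A$, and $\bar Y\le Av_n$ on $\mathcal E$. For $f,f'$ in the sieve, telescoping the products gives
$$
|\Psi_f-\Psi_{f'}|1_{\mathcal E}\le A\bar Y1_{\mathcal E}\Big\{|h-h'|(\mathbf Z)+\sum_{l\le q}|\alpha-\alpha'|(T_l)\Big\}.
$$
This variable is bounded by $Av_n$. Since $\bar Y^21_{\mathcal E}\le Av_n\bar Y$, its second moment is at most
$$Av_n\big(\|h-h'\|^2+m^a\|\alpha-\alpha'\|_\Gamma^2\big).$$
Now write
$$
\Psi_f-\Psi_{f^*}=\{\Psi_{(h,\alpha)}-\Psi_{(h^*,\alpha)}\}+\{\Psi_{(h^*,\alpha)}-\Psi_{(h^*,\alpha^*)}\}.
$$
Apply Bernstein's inequality to the first truncated difference at level $x_1=\log(n|\mathcal H_n||\mathcal A_n|)$. Apply it to the second, which depends only on $\alpha$, at level $x_2=\log(n|\mathcal A_n|)$. By (A.1), $v_n(x_1+m^ax_2)/n\le C\delta^2$. With $\mathbb P_n$ the sample mean, a union bound shows that with probability at least $1-4/n$,
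$$
|(\mathbb P_n-E)(\Psi_f-\Psi_{f^*})1_{\mathcal E}|\le A\delta\{\mathrm{dist}(f,f^*)+\delta\}\quad\text{for all } f \text{ in the sieve.}
$$

*Conclusion.* Since $\hat f=(\hat h,\hat\alpha)$ minimizes $\mathbb P_n\Psi_f$, we obtain $R(\hat f)-R(f^*)\le A\delta(e_{\hat f}+\delta)$. Applying (A.2) to $\hat f$ and to $f^*$ gives
$$
e_{\hat f}\le Cb_\Phi+A\delta .
$$
Under (2.6), $A=n^{o(1)}$, so this is at most $Ce^{-cL}$.

Under (2.5), Lemma 1 bounds it by $A\delta$, which is $\delta^{1-o(1)}$ because $q\to\infty$. Also $\log(1/\delta)\sim\log n/\{2+\bar d+\ell_n/(q\log q)\}$. When $N\le\ell_n$, we have $q\log q\sim N\log N$. When $N>\ell_n$, both $\ell_n/(q\log q)$ and $1/\kappa_n$ tend to zero. Hence $\delta=\rho_n(\bar d)^{1+o(1)}$.

For $u=\hat\alpha-\alpha_0$ and any integer $J\ge1$, we have $\|u\|^2\le J^a\|u\|_\Gamma^2+CJ^{1-2b}$. Optimizing over $J$ gives $\|u\|\le C\|u\|_\Gamma^\tau$. The constant is absorbed by the slack in $\bar\rho_n$.

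Finally, write $\mathrm{sd}(u)=\|u-\int u\|$. Orthogonality gives $\sum_j\mathrm{sd}(\hat h_j-h_{0j})^2\le\|\hat h-h_0\|^2$. Conditions C4 and C5 give $\|h_{0j}\|\le M\,\mathrm{sd}(h_{0j})$. The selection claim follows. ∎

### A.3 Proof of Lemma 2

Put $z_k=e^{k/D}$, $\Omega(z)=\prod_{k=0}^L(z-z_k)^q$ and $F(z)=\sum_{i=0}^D\mu_0(\{i/D\})z^i$. Since $D\ge qL$, we have $0\le z_k-1\le2/q$ for $k\le L$. Also $|z_k-z_j|\ge|k-j|/D$.

Let $R_j$ be the principal part of $F/\Omega$ at $z_j$. Then $F_j=\Omega R_j$ is a real polynomial of degree at most $D$, and $\sum_jF_j=F$ because $\deg F<\deg\Omega$. Let $\mu^{(j)}(\{i/D\})$ be the coefficient of $z^i$ in $F_j$, so that
$$\int e^{u\theta}d\mu^{(j)}=F_j(e^{u/D}).$$
For $k\le L$ with $k\ne j$, $F_j$ vanishes to order $q=N+1$ at $z_k$. This proves (i).

On the circle $|w-z_j|=1/(2D)$ we have $|F(w)|\le e^{L+1}$ and
$$
|\Omega(w)|^{1/q}\ge j!\,(L-j)!\,(2D)^{-L-1}\ge L!\,2^{-L}(2D)^{-L-1}\ge(Cq)^{-L-1}.
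$$
Cauchy's formula for the principal part then gives $|R_j(z)|\le(Cq)^{D+1}$ whenever $|z-z_j|\ge1/D$. If $|z-1|=x\ge3/q$, this condition holds and $|\Omega(z)|\le(2x)^{D+1}$. By the maximum principle,
$$
|F_j(z)|\le(Cqx)^{D+1}\qquad\text{for }|z-1|\le x,\ x\ge3/q. \tag{A.3}
$$
Taking $x=2$ and applying Cauchy's estimate on the unit circle gives (ii).

Let $k>L$ and $|u-k|\le k$. Then $|e^{u/D}-1|\le x:=(3k/D)e^{2k/D}$, and $x\ge3/q$. By (A.3) and the inequality $y\le e^y$,
$$
|F_j(e^{u/D})|\le\{Ck/(L+1)\}^{q(L+1)}e^{4k}\le e^{Cqk}.
$$
Cauchy's estimate bounds the $i$th derivative at $u=k$ by $i!\,k^{-i}e^{Cqk}$. Since $i\le k$, this proves (iii). ∎

### A.4 Proof of Lemma 3

We treat the version with bumps, since the plain version is the special case $H=0$, $K=0$. We have $\sup_t|H(t)|\le C$. Repeated integration by parts gives $|\langle H,\phi_k\rangle|\le C_j(D/k)^j$ for every $j$. Thus $\Xi=\Gamma^{-1/2}H$ satisfies
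$$\|\Xi\|\le\sum_k|\langle\Xi,\phi_k\rangle|\le D^C .$$
Also $P(\Xi\ne0)\le2e^{-D}$. It follows that $E\|\Xi\|^4\to0$ and $\sum_k\|K\phi_k\|\le1/2$. In particular $K$ has operator norm at most $1/2$, so $(\mathrm{Id}-K)^{1/2}$ exists.

Since $0\le1-\sqrt{1-x}\le x$ on $[0,1]$, we have $\|\phi_k-(\mathrm{Id}-K)^{1/2}\phi_k\|\le\|K\phi_k\|$. Therefore $\|X^\circ\|\le(\sum\nu_k)^{1/2}+1/2$. For each $t$, $X^\circ(t)$ is a Rademacher sum with variance at most $\sum\nu_k\phi_k(t)^2\le C$, so $Ee^{|X^\circ(t)|}\le C$.

Given $\mathbf Z$ and the signs, $H-\bar H$ has mean zero and covariance $\Gamma^{1/2}K\Gamma^{1/2}$. The covariance of $X^\circ$ is $\Gamma-\Gamma^{1/2}K\Gamma^{1/2}$. Hence $E(X\mid\mathbf Z)=0$ and $\mathrm{Cov}(X\mid\mathbf Z)=\Gamma$. This proves C1 and C2 with constants depending only on $a$, and C4 is trivial. The fourth-moment bound follows from Khintchine's inequality and $|\langle H,u\rangle|\le\|\Xi\|\,\|u\|_\Gamma$. ∎

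### A.5 Proof of Lemma 4

Let $I$ be the set of indices $i$ for which some $T_l$ lies in the support of $\psi_i$, and put $\omega=S\cap I$. The observation is a function of $(O,\omega,Y)$. Neither this function nor the law of $O$ depends on $f$.

Given $O$, the set $I$ and the bounded number $\eta^\circ$ are fixed. Under $Q_f$, the pair $(\omega,Y)$ then has mass function $E(\mathsf p_{\tilde\Delta}\mid O)$, where
$$
\mathsf p_z(\omega,y)=\int\mathrm{hyp}_\omega(\theta)\sum_{k\ge y}\frac{(-1)^{k-y}}{k!}\binom ky e^{k(\eta^\circ+\theta+z)}\,d\mu_z(\theta).
$$
The series is the power series of the Poisson probability, and $\mathsf p_z$ is entire in $z$.

By (4.1) and (4.2), the terms with $k\le L$ do not depend on $z$. The absolute values of the coefficients of $\mathrm{hyp}_\omega$ sum to at most $4^N$, since $D\ge2N$. For $|z|\le1$, Lemma 2(iii) therefore bounds the term of index $k>L$ by $e^{Cqk}/k!$. Because $e^{Cq}=o(L)$, these bounds decrease geometrically. With $k_y=\max(y,L+1)$,
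$$
\sup_{|z|\le1}|\mathsf p_z-\mathsf p_0|(\omega,y)\le\Upsilon_y:=e^{Cqk_y}/k_y!\,.
$$
By Cauchy's estimates, each Taylor coefficient of $\mathsf p_z-\mathsf p_0$ is at most $\Upsilon_y$ in absolute value. As $|\tilde\Delta|\le1/2$,
$$
|E(\mathsf p_{\tilde\Delta}\mid O)-\mathsf p_0|\le\Upsilon_y\{|E(\tilde\Delta\mid O)|+2E(\tilde\Delta^2\mid O)\}.
$$

At $\theta=|\omega|/D$ we have $\mathrm{hyp}_\omega(\theta)\ge2^{-D}$. Keeping only this atom of $\mu_0$ gives $\mathsf p_0(\omega,y)\ge e^{-C(D+y)}/y!\ge e^{-Cqk_y}/k_y!$. Consequently
$$
\sum_{\omega,y}\frac{\Upsilon_y^2}{\mathsf p_0(\omega,y)}\le2^N\sum_{y\ge0}\frac{e^{Cqk_y}}{k_y!}\le\frac{e^{CqL}}{L!}.
$$
Bound the conditional Kullback–Leibler divergence by the $\chi^2$ divergence and average over $O$. Jensen's inequality and the data-processing inequality give the claim.

In the plain version $\mathsf p_z$ is a Poisson mass function. The same argument applies with $\Upsilon_y=e^{C(y+1)}/y!$ and $\mathsf p_0(y)\ge e^{-C(y+1)}/y!$. ∎

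### A.6 Proof of Theorem 2

We use two standard facts (Tsybakov (2009), Chapter 2). First, for $J\ge8$ there are at least $2^{J/8}$ vectors in $\{-1,1\}^J$ with pairwise Hamming distances at least $J/8$. Second, suppose that $J\to\infty$ and that the laws indexed by these vectors all have divergence $o(J)$ from one reference law. Then Fano's inequality shows that every rule for identifying the vector has average error probability tending to one.

*Choice of scale.* Fix $d\in\{d_h,d_\alpha,0\}$. We choose $\delta$ so that
$$
\delta\log n\le\Delta_*,\qquad n\Lambda\delta^{2+d}\le n^{-\zeta/2}. \tag{A.4}
$$
By passing to subsequences, we may assume that $\kappa_n$ is bounded or tends to infinity.

If $\kappa_n\to\infty$, use the plain version with $\delta=n^{-(1+\zeta)/(2+d)}$.

If $\kappa_n$ is bounded, take
$$
L=\left\lceil\frac{(1+\zeta)\log n}{(2+d)N\log N+\ell_n}\right\rceil,\qquad\delta=\frac{\Delta_*}{\log n}.
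$$
Then $L\asymp\log n/\ell_n$, $\log L\sim\ell_n$ and $q=o(\log L)$, as Section 4 requires. We have $\log(1/\Lambda)\sim L\ell_n$ and $\log(1/\delta)\ge LN\log N$, which give (A.4). Moreover $\log(1/\delta)\sim LN\log N$ if $N\to\infty$.

In either case, $\delta=\rho_n(d)^{1+\zeta+o(1)}$ if $N\to\infty$, and $\log(1/\delta)\asymp\log n/\ell_n$ if $N$ is bounded. Also $g\le C\log n=\delta^{-o(1)}$. Since $\zeta$ is arbitrary, it suffices to prove the bounds at the scales $\delta$ and $\delta^\tau$, up to factors $c/\sqrt g$.

*Part (c).* Take $d=0$, $\mathcal B=\emptyset$ and $h_1(z)=\delta(z-1/2)$. Then $\tilde\Delta=\Delta$, so $P_f=Q_f$. Lemma 4 and (A.4) give $n\,\mathrm{KL}(P_f,Q_\circ)\le2n\Lambda\delta^2\to0$. Pinsker's inequality completes this part.

*Part (a).* Take $d=d_h$, $\mathcal B=\emptyset$ and $J=\lceil\delta^{-1/r}\rceil$. For the sign vectors $v$ above, put
$$
h_1(z)=c\,\delta\sum_{j=1}^Jv_j\,\psi'(Jz-j+1).
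$$
For small $c$, these functions lie in $\mathcal H$, integrate to zero and are bounded by $\delta$. Their pairwise distances are at least a constant times $\delta$. Again $P_f=Q_f$, and $n\,\mathrm{KL}(P_f,Q_\circ)\le2n\Lambda\delta^2=o(J)$ by (A.4). Fano's inequality proves (a).

*Part (b).* Take $d=d_\alpha$, $h=0$, $m=\lceil\delta^{-1/\beta}\rceil$ and $\mathcal B=\mathcal K\cap(m,2m]$. Then $J=|\mathcal B|\asymp m/g\to\infty$. Put $\gamma_k=v_k(2m)^{-b}$ for $k\in\mathcal B$. The resulting slopes satisfy C3. Their pairwise distances are at least $c\delta/\sqrt g$ in $\|\cdot\|_\Gamma$ and at least $c\delta^\tau/\sqrt g$ in $\|\cdot\|$.

Since $\sum\gamma_k^2\nu_k\le\delta^2$, we have $E\Delta^4\le3\delta^4$. Hoeffding's inequality and (A.4) give $P(\tilde\Delta\ne\Delta)\le2e^{-(\log n)^2/2}$. Thus the total variation distance between $P_f^{\otimes n}$ and $Q_f^{\otimes n}$ tends to zero uniformly in $f$, and $nE(\Delta-\tilde\Delta)^2\to0$.

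It remains to bound $E(\Delta\mid O)$. Given $O$ and the other signs, Bayes' formula shows that $U_k$, $k\in\mathcal B$, has mean $\tanh(\xi_k+\xi_k')$, where
$$
\xi_k=\sigma^{-2}\nu_k^{1/2}\sum_l\phi_k(T_l)\varepsilon_l,\qquad \xi_k'=\sigma^{-2}\nu_kU_k\sum_l\phi_k(T_l)^2 .
$$
Hence $E(\Delta\mid O)$ is the conditional mean, given $O$, of $\sum_k\gamma_k\nu_k^{1/2}\tanh(\xi_k+\xi_k')$. By orthonormality,
$$E\Big(\sum_k\gamma_k\nu_k^{1/2}\xi_k\Big)^2=\sigma^{-2}N\sum_k\gamma_k^2\nu_k^2 .$$
Also $|\tanh(\xi_k+\xi_k')-\xi_k|\le\xi_k^2+|\xi_k'|$, whose root mean square is at most $CN\nu_k$. By the Cauchy–Schwarz inequality and $\sum\nu_k<\infty$, we have $\sum|\gamma_k|\nu_k^{3/2}\le C(\sum\gamma_k^2\nu_k^2)^{1/2}$. Therefore
$$
E\{E(\Delta\mid O)^2\}\le CN^2\sum_k\gamma_k^2\nu_k^2\le CN^2m^{-a}\delta^2 .
$$
Since $\delta^2\le Cm^{-a}$ and $m^{-a-1}\le\delta^{d_\alpha}$, Lemma 4 yields
$$
n\,\mathrm{KL}(Q_f,Q_\circ)\le CN^2m\cdot n\Lambda\delta^{2+d_\alpha}+o(1).
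$$
This is $o(J)$, by (A.4) and $N^2g=n^{o(1)}$. Fano's inequality proves (b). ∎

### A.7 Proof of Corollary 1

Parts (a) and (c) follow by comparing Theorems 1 and 2, since $\zeta$ is arbitrary.

The condition in (b) is equivalent to $\liminf\kappa_n>0$. If it holds, then $N\to\infty$, and Theorem 1 gives polynomial rates and selection. If it fails, there is a subsequence on which $\kappa_n\to0$ and $N$ is either bounded or tends to infinity. On that subsequence $\log N=o(\log n)$, and all the lower bounds in Theorem 2 are $n^{-o(1)}$. ∎

## References

Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics 39*, 1012–1041.

Cardot, H. and J. Johannes (2010). Thresholding projection estimators in functional linear models. *Journal of Multivariate Analysis 101*, 395–408.

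Dou, W. W., D. Pollard, and H. H. Zhou (2012). Estimation in functional regression for general exponential families. *Annals of Statistics 40*, 2421–2451.

Du, J., R. Cao, E. Kwessi, and Z. Zhang (2019). Estimation for generalized partially functional linear additive regression model. *Journal of Applied Statistics 46*, 914–925.

Hall, P. and J. L. Horowitz (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics 35*, 70–91.

Hengartner, N. W. (1997). Adaptive demixing in Poisson mixture models. *Annals of Statistics 25*, 917–928.

James, G. M. (2002). Generalized linear models with functional predictors. *Journal of the Royal Statistical Society, Series B 64*, 411–432.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Liu, Y., Z. Wang, Y. Zheng, W. K. Härdle, and M. Tian (in press). Estimation and model selection procedures in generalized functional partially additive hybrid model with diverging number of covariates. *Statistica Sinica*. doi:10.5705/ss.202024.0358.

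Mahler, K. (1953). On the approximation of logarithms of algebraic numbers. *Philosophical Transactions of the Royal Society A 245*, 371–398.

Nakamura, T. (1990). Corrected score function for errors-in-variables models: Methodology and application to generalized linear models. *Biometrika 77*, 127–137.

Petrovich, J., M. Reimherr, and C. Daymont (2022). Highly irregular functional generalized linear regression with electronic health records. *Journal of the Royal Statistical Society, Series C 71*. arXiv:1805.08518.

Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Annals of Statistics 14*, 590–606.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wu, J., S. Luo, and J.-T. Zhang (2026). High-dimensional generalized functional linear models in reproducing kernel Hilbert spaces: Consistent model selection and minimax prediction. arXiv:2612.26656.

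Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory 62*, 3702–3720.

Yan, S. and F. Yao (2026). Functional linear regression from sparse to dense designs: A pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yao, F., H.-G. Müller, and J.-L. Wang (2005). Functional linear regression analysis for longitudinal data. *Annals of Statistics 33*, 2873–2903.

Zhou, H., F. Yao, and H. Zhang (2023). Functional linear regression for discretely observed data: From ideal to reality. *Biometrika 110*, 381–393.
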